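# Reading and Writing Memristive Neural Networks Without Switches

Claude

*Autonomous unpublished manuscript*

**Abstract.** An artificial neural network can be built from memristive crossbar arrays. Existing methods for reading and writing its weights rely on a switch at every memristor or on access to the hidden layers. In this paper, we determine what can be done from the input and output terminals alone. We consider noise-free circuits with known device characteristics and an odd, analytic, sigmoidal activation function. The state of each device changes at a rate that is an odd, piecewise analytic function of its voltage. We prove three results. (1) For identical ideal memristors, the terminal behavior determines the architecture and all weights up to relabeling, provided that no two hidden neurons have the same incoming weights. If the memductance is analytic, then $2N+1$ output samples of one non-invasive experiment suffice for $N$ memristors. (2) All weights can be written to any tolerance if and only if, in each column, the rate functions are linearly independent on the voltage range of that column. (3) For threshold devices with separated and attainable thresholds, a network of fixed depth can be written from a known state by a single voltage source in polynomial time. If the device states have hard bounds, the initial state need not be known and nothing is measured.

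**Index Terms.** Artificial neural networks, memristors, crossbar arrays, controllability, identifiability, reading, writing.

## I. INTRODUCTION

A memristive crossbar array stores a matrix and multiplies it with a vector of voltages. A cascade of such arrays, separated by nonlinear amplifiers, therefore implements an Artificial Neural Network (ANN) in analog hardware. Much of the appeal of this design lies in its density, since a synapse is only a two-terminal device at the crossing of two wires.

Heidema, van Waarde, and Besselink [1] gave a system-theoretic treatment of this circuit for the ideal memristors of Chua [2]. They solved three problems: evaluating the ANN (*inference*), determining its weights (*reading*), and steering the weights (*writing*). Their inference method uses only the input and output terminals. Their other two methods need a controllable switch at every memristor and a current measurement at every hidden neuron. Indeed, ideal memristors in one column receive the same flux, so they cannot be written individually without switches, see [1, Remark 5] and [3]. Constraints of this kind occur in general memristive circuits [4].

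Arrays without switches have been programmed experimentally [5], [6], and a single array can be read without operating any switch [3]. These methods require access to the rows and columns of each array. Variation of the switching thresholds is an obstacle to this kind of programming [7]. Another approach gives every device its own writing terminals [8]. To our knowledge, it has not been determined whether a multilayer circuit can be read or written when its interior is inaccessible.

Related questions have been studied for other models. The weights of a deep tanh network are determined by the function that it computes, up to symmetries and under nondegeneracy conditions [9]–[11]. The proofs use the complex poles of tanh, and the conclusion fails for other sigmoids, as an example in Section VII shows. Identifiability and controllability are also known for classes of recurrent networks with constant weights [12], [13], and generic finite ensembles can be controlled by a common input [14]. In a memristive network, however, the weights are themselves the state, and each array is driven only through the arrays before it.

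This paper treats circuits that have no switches and no hidden measurements. Under Assumptions 1–3 below, its contributions are the following.

1. For identical memristors with analytic kinetics, which include those of [1], the terminal behavior determines the depth, widths, sparsity pattern, and weights, up to relabeling. The only condition on the weights is that no two hidden neurons have the same incoming weights (Theorem 1).
2. The weights can be written to any tolerance if and only if the kinetics within each column are linearly independent (Theorem 2). The same condition ensures that the terminal behavior of a given circuit determines its weights (Theorem 3).
3. For threshold memristors with known, separated, and attainable thresholds, an explicit algorithm writes a circuit from a known state with one voltage source. At fixed depth, its duration and its number of pulses are polynomial (Theorem 4).

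Thus, differences between devices can do the work of the switches. The first two contributions rest on one observation. Any obstruction to steering an array confines certain functions of the input to a fixed finite-dimensional space. Changing the weights of the preceding array forces these functions out of every such space.

Section II describes the circuit and Section III states the problems. Section IV develops the main tools. Sections V and VI treat reading and writing. Section VII gives examples and Section VIII concludes.

*Notation:* The vector of all ones is $\mathbf 1$. The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm. Analytic means real-analytic. Scalar functions act on vectors entrywise.

## II. MEMRISTIVE NEURAL NETWORKS

### A. Artificial neural networks

Consider layers $0,\dots,L$, with $n_\ell$ neurons in layer $\ell$. Layers $1,\dots,L-1$ are *hidden*. A synapse $e=(k,j)$ leads from a neuron $j$ in some layer $\ell-1$ to a neuron $k$ in layer $\ell$. These synapses form the set $\mathcal E^\ell$, and $N$ is the total number of synapses.

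We write $\pi(k)$ for the set of *parents* $j$ of $k$. The synapses leaving $j$ form the *column* of $j$. The network may be sparse, but every neuron outside layer $0$ has a parent. Unless stated otherwise, every neuron outside layer $L$ has a nonempty column.

For weights $M=(M_{kj})$, the activity of neuron $k$ is obtained by applying $\sigma$ to the weighted sum of the activities of its parents. The resulting input-output function is denoted by $h_M$.

**Assumption 1.** The function $\sigma$ is odd and analytic on $\mathbb R$, with $\sigma'>0$. The functions $\sigma,\sigma',\sigma''$ are bounded.

Examples are $\tanh x$, $\arctan x$, and $x/\sqrt{1+x^2}$.

### B. Memristors

Each synapse $e$ is a device with voltage $V$, current $I$, and dynamics
$$\dot\varphi_e=s_e(V),\qquad I=W(\varphi_e)V.$$
We call $\varphi_e$ the *flux*, $W$ the *memductance*, and $s_e$ the *kinetics*.

**Assumption 2.** The function $W$ is strictly increasing and $\beta$-Lipschitz. Its limits at $-\infty$ and $\infty$ satisfy $0<W_{\min}<W_{\max}<\infty$.

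**Assumption 3.** Each $s_e$ is continuous and odd. The half-line $[0,\infty)$ is a finite union of intervals, on each of which $s_e$ agrees with a function that is analytic on $\mathbb R$.

The ideal memristor of [1], [2] has $s_e(V)=V$. Exponential ionic drift [15] leads to $s_e(V)=\sinh(b_eV)$. A *threshold memristor* [16] has
$$s_e(V)=\operatorname{sign}(V)\max\{|V|-\theta_e,0\}.\tag{1}$$

**Remark 1.** Positive weights suffice to represent signed ones. Since $\sigma$ is odd, a weight matrix $M^+-M^-$ can be replaced by $\begin{bmatrix}M^+&M^-\\M^-&M^+\end{bmatrix}$ in each layer, with the input $\hat u$ replaced by $(\hat u,-\hat u)$.

### C. Circuit implementation without switches

We use the circuit of [1], with every switch replaced by a wire. The input $u$ consists of the potentials $P_j$ in layer $0$, the output $y$ consists of those in layer $L$, and
$$\dot\varphi_{kj}=s_{kj}(P_j),\qquad P_k=\sigma\Big(\sum_{j\in\pi(k)}W(\varphi_{kj})P_j\Big).\tag{2}$$
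Hence $y(t)=h_{W(\varphi(t))}(u(t))$. Fix $U>0$. A *pulse train* is an input with values in $[-U,U]^{n_0}$ that consists of finitely many constant pieces, called *pulses*.

Write (2) as $\dot\varphi=F(\varphi,u)$. Let $\varphi^\ell$ and $F^\ell$ be the blocks that belong to the array $\mathcal E^\ell$. We use three properties.

- $F(\varphi,-u)=-F(\varphi,u)$.
- $F^\ell$ depends only on $u$ and $\varphi^1,\dots,\varphi^{\ell-1}$.
- $F$ is bounded by a constant $B$ and is $\Lambda$-Lipschitz in $\varphi$, uniformly in $u$.

For fixed weights, let $p_j(a)$ be the potential of neuron $j$ at the input $a\mathbf 1$. This function is analytic, with $p_j(0)=0$ and $p_j'>0$. Let $P_j^{\max}$ be the value of $p_j(U)$ when all weights equal $W_{\max}$. Induction over the layers gives $|P_j|\le P_j^{\max}$ for all states and inputs.

## III. PROBLEM STATEMENT

The activation function and the device characteristics are known. We may only apply pulse trains and measure $y$. As in [1], an experiment is *non-invasive* if it returns every flux to its initial value.

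**Problem 1 (Reading problem).** Determine the initial weights $W(\varphi_0)$ by non-invasive experiments.

For identical devices, relabeling the hidden neurons within a layer has no effect on $y$. We call two circuits *equivalent* if such a relabeling carries the synapses and initial fluxes of one to those of the other. Reading can then succeed only up to equivalence.

**Problem 2 (Writing problem).** Given $M_d\in[W_{\min},W_{\max}]^N$ and $\epsilon>0$, find a pulse train, of some duration $T$, such that $\|W(\varphi(T))-M_d\|\le\epsilon$.

## IV. INFERENCE AND PULSE TRAINS

The results of this section also hold for circuits with empty columns. The *reversal* of a pulse train $u$ on $[0,T]$ is $t\mapsto-u(T-t)$.

**Lemma 1.** A pulse train followed by its reversal is non-invasive.

*Proof.* Since $F$ is odd in $u$, the curve $t\mapsto\varphi(T-t)$ solves (2) for the reversal. ∎

This is the symmetry behind [1, Theorem 1]. To perform inference, apply the pulse $\hat u$, record $y(0)=h_{W(\varphi_0)}(\hat u)$, and reverse the pulse.

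Next, we use the classical technique of averaging by fast alternation. A *mixed pulse* $\mu$ is a finite list of real coefficients $c_i$ and inputs $u_i\in[-U,U]^{n_0}$. It acts on functions of the input by
$$\mu(f)=\sum_i c_if(u_i),$$
and its duration is $|\mu|=\sum_i|c_i|$. Let $\Phi_\mu$ be the time-one flow of the vector field $F_\mu(\varphi)=\mu(F(\varphi,\cdot))$.

The *$K$-fold realization* of $\mu$ is the following pulse train. Apply $\operatorname{sign}(c_i)u_i$ for time $|c_i|/K$, for each $i$ in turn, and run this cycle $K$ times.

**Lemma 2.** Let $T=|\mu_1|+\dots+|\mu_q|$. The $K$-fold realizations of $\mu_1,\dots,\mu_q$, applied in succession, steer $\varphi_0$ to within
$$2BT(1+\Lambda T)^L/K$$
of $\Phi_{\mu_q}\circ\dots\circ\Phi_{\mu_1}(\varphi_0)$.

The proof is in Appendix A.

**Definition 1.** The *orbit* $\mathcal O$ is the set of images of $\varphi_0$ under finite compositions of maps $\Phi_\mu$. Its projection onto the first $\ell$ arrays is $\mathcal O^\ell$. A vector $d\in\mathbb R^{\mathcal E^\ell}$ is *free* if $\mathcal O^\ell+(0,td)\subseteq\mathcal O^\ell$ for all $t\in\mathbb R$. The free vectors form a linear space $\mathcal G^\ell$. A memristor is free if its unit vector is free.

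By Lemma 2, the states reachable by pulse trains form a dense subset of $\mathcal O$. The next lemma describes the possible obstructions to steering an array.

**Lemma 3.** Let $0\le\ell<L$ and $\lambda\perp\mathcal G^{\ell+1}$. For $k$ in layer $\ell$, let $\rho_k=\sum_e\lambda_es_e$, where the sum is over the column of $k$. Then, for every $\phi\in\mathcal O^\ell$,
$$\sum_k\rho_k\big(P_k(\phi,\cdot)\big)\in\mathcal S:=\operatorname{span}\{F_e(\phi,\cdot):e\in\mathcal E^1\cup\dots\cup\mathcal E^\ell\}.\tag{3}$$
The space $\mathcal S$ is finite-dimensional and does not depend on $\phi^\ell$. For $\ell=0$, it is $\{0\}$.

*Proof.* Let $\mu$ vanish on $\mathcal S$ and put $d=F_\mu^{\ell+1}(\phi)$. On the first $\ell+1$ arrays, $\Phi_{t\mu}$ maps $(\phi,z)$ to $(\phi,z+td)$.

The compositions in Definition 1 form a group, since $\Phi_\nu^{-1}=\Phi_{-\nu}$ for every mixed pulse $\nu$. This group acts transitively on $\mathcal O^{\ell+1}$. It also commutes with translations of the last block, because $F^1,\dots,F^{\ell+1}$ do not depend on that block. Given $\xi\in\mathcal O^{\ell+1}$, choose a group element $g$ with $g(\xi)=(\phi,z)$ for some $z$. Then $g^{-1}\Phi_{t\mu}g(\xi)=\xi+(0,td)$.

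Hence $d$ is free and $\lambda^\top d=0$. This says that $\mu$ vanishes on the left-hand side of (3). Finally, a function outside the finite-dimensional space $\mathcal S$ can be separated from $\mathcal S$ by a finite combination of point evaluations. This proves (3). The remaining claims follow from the cascade structure of $F$. ∎

We will contradict (3) by means of the following lemma, proved in Appendix B.

**Lemma 4.** Let $X,Y$ be analytic on $\mathbb R$, with $X(0)=Y(0)=0$, $X'\ge0$, and $Y'>0$. Let $\mathcal I\subset(0,\infty)$ be a nonempty open interval. The functions
$$f_w(a)=\psi\big(X(a)+wY(a)\big),\qquad a\in(0,U),$$
with $w\in\mathcal I$, span an infinite-dimensional space in each of the following cases.

1. The function $\psi$ is analytic on $\mathbb R$ and is not a polynomial.
2. The points of $(0,\infty)$ where $\psi$ is not analytic are finite in number, and one of them is smaller than $X(U)+wY(U)$ for all $w\in\mathcal I$.

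## V. READING

In this section, all memristors have the same kinetics $s$, which is analytic on $\mathbb R$ and not identically zero. The case $s(V)=V$ is the model of [1].

**Definition 2.** Two neurons outside layer $0$ are *twins* if they have the same parents and the same initial weight from each parent.

The fluxes in a column always change by the same amount. We first show that, in the absence of twins, there is no other constraint.

**Proposition 1.** Consider a circuit with identical, nonzero, analytic kinetics, possibly with empty columns. If no two neurons with nonempty columns are twins, then
$$\mathcal O=\{\varphi:\ \varphi_{kj}=\varphi_{0,kj}+x_j\text{ for some real numbers }x_j\}.$$

*Proof.* The inclusion $\subseteq$ is clear. Suppose that equality holds for the first $\ell\ge0$ arrays. Let $\lambda\perp\mathcal G^{\ell+1}$, and let $c_k$ be the sum of $\lambda$ over the column of $k$, so that $\rho_k=c_ks$. It suffices to show that $c=0$, since the indicator vector of every column in $\mathcal E^{\ell+1}$ is then free.

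For $\ell=0$, (3) reads $\sum_kc_ks(u_k)=0$, which gives $c=0$.

Let $\ell\ge1$ and fix the first $\ell-1$ arrays at their initial values. This fixes $\mathcal S$ and the functions $P_j$ in layer $\ell-1$. The function $\psi=s\circ\sigma$ is analytic, bounded, and nonconstant, so it is not a polynomial. By (3) and the induction hypothesis,
$$\sum_kc_k\,\psi\Big(\sum_{j\in\pi(k)}W(\varphi_{0,kj}+x_j)P_j\Big)\in\mathcal S\quad\text{for all }x.\tag{4}$$

Suppose that $c\ne0$. Among the sets $\pi(k)$ with $c_k\ne0$, choose one that is maximal under inclusion, and label it $\pi=\{1,\dots,m\}$. Let $\mu$ vanish on $\mathcal S$. For $w,z\in\mathbb R^m$ and $\tau>0$, define
$$H(w)=\mu\Big(\psi\Big(\sum_{j\in\pi}w_jP_j\Big)\Big),\qquad g_\tau(z)=\int_{Q_\tau(z)}\partial_1\cdots\partial_mH(w)\,dw,$$
where $Q_\tau(z)=\prod_{j}[W(z_j),W(z_j+\tau)]$. Thus $g_\tau$ results from $H(W(z))$ by taking a difference with step $\tau$ in each variable.

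Apply $\mu$ to (4) and take these differences in $x_1,\dots,x_m$. By maximality, a nonzero term with $\pi(k)\ne\pi$ is independent of one of these variables, so it disappears. We obtain
$$\sum_{k:\,\pi(k)=\pi}c_k\,g_\tau(z_k+x)=0\quad\text{for all }x\in\mathbb R^m,\tag{5}$$
where $z_k=(\varphi_{0,kj})_{j\in\pi}$. The vectors $z_k$ with $c_k\ne0$ are distinct, by the assumption on twins.

The function $g_\tau$ is continuous. It is also integrable, because
$$|g_\tau(z)|\le C\prod_j\big(W(z_j+\tau)-W(z_j)\big)$$
for a constant $C$, and each factor has integral $\tau(W_{\max}-W_{\min})$. The Fourier transform of (5) is
$$\hat g_\tau(\omega)\sum_{k:\,\pi(k)=\pi}c_ke^{i\omega^\top z_k}=0.$$
The sum is a nonzero analytic function of $\omega$. Hence the continuous function $\hat g_\tau$ vanishes on a dense set, and so $g_\tau=0$.

Divide by the volume of $Q_\tau(z)$ and let $\tau\to0$. This gives $\partial_1\cdots\partial_mH=0$ on $(W_{\min},W_{\max})^m$. Since $\mu$ was any mixed pulse vanishing on $\mathcal S$,
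$$\psi^{(m)}\Big(\sum_{j\in\pi}w_jP_j\Big)\prod_{j\in\pi}P_j\in\mathcal S\quad\text{for all }w\in(W_{\min},W_{\max})^m.$$
Restrict these functions to $u=a\mathbf 1$ with $0<a<U$, divide by $\prod_jp_j(a)>0$, and vary only $w_1$. The resulting functions span a finite-dimensional space. Since $\psi^{(m)}$ is not a polynomial, this contradicts Lemma 4. ∎

We now apply Proposition 1 to two circuits at once. The idea of merging two networks in order to compare them is taken from the static theory in [10].

**Theorem 1.** Consider two circuits that satisfy Assumptions 1–3, with the same $\sigma$, the same $W$, and the same nonzero analytic kinetics $s$ at every memristor. Suppose that they have the same numbers of inputs and outputs, and that neither has hidden twins. If their outputs agree for every pulse train, then they have the same depth and are equivalent.

*Proof.* Define the *type* of an input neuron to be its label. The type of any other neuron $k$ consists of its layer number and the set
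$$\{(\operatorname{type}(j),\varphi_{0,kj}):j\in\pi(k)\}.$$
Within either circuit, distinct non-output neurons have distinct types. This follows by induction over the layers, since there are no hidden twins.

Form a merged circuit with one neuron for each type that occurs in either circuit. Its parents and incoming fluxes are those listed in the type. This circuit has no twins. By induction over the layers, each neuron of the two original circuits has, at all times, the same potential as its type. Give each type with an empty column one outgoing memristor, leading to a new neuron. Proposition 1 then applies, and every type $v$ has a column shift $x_v$.

Let $v$ and $\tilde v$ be the types of corresponding outputs of the two circuits. Their potentials agree under every pulse train. Hence $x_v=x_{\tilde v}$ at every reachable state, and therefore on $\mathcal O$. Proposition 1 forces $v=\tilde v$.

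Every neuron has a path to an output, so the output types determine all types that occur in a circuit. Matching the hidden neurons of equal type gives the required relabeling. ∎

**Remark 2.** The condition on twins cannot be dropped. If $j$ and $j'$ are twins, exchanging $\varphi_{0,kj}$ and $\varphi_{0,kj'}$ for a single $k$ leaves the output unchanged. In general, this exchange is not a relabeling.

For analytic $W$, one finite experiment is enough.

> **Algorithm 1: Reading a circuit with at most $N$ memristors**
>
> Fix $\tau>0$ and put $q=2N+1$. Repeat the following steps $q$ times.
>
> 1. Draw $q$ pulses independently, with values uniform in $(-U,U)^{n_0}$ and durations uniform in $(0,\tau)$.
> 2. Apply these pulses and record $y$ at the end of the last one.
> 3. Apply the reversal.

**Corollary 1.** In the setting of Theorem 1, let $W$ be analytic. Algorithm 1 is non-invasive. With probability one, its $2N+1$ samples distinguish all pairs of inequivalent circuits that have at most $N$ memristors and no hidden twins.

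*Proof.* The first claim is Lemma 1. Let $\Omega$ be the open box that parametrizes the trains in step 1.

Run two inequivalent circuits in parallel. This is an analytic system of dimension at most $2N$, whose family of vector fields is closed under negation. By the Nagano–Sussmann orbit theorem, its reachable set for inputs in $(-U,U)^{n_0}$ is a connected, immersed, analytic submanifold on which the Lie rank condition holds. By Krener's construction, the points reached with at most $2N$ pulses of durations less than $\tau$ contain a nonempty open subset of this manifold. Both facts can be found in [17, Chs. 5 and 8].

The difference of the two outputs is analytic in the joint state and the input. It is not identically zero on this manifold, by Theorem 1 with $U/2$ in place of $U$. Hence it is nonzero for some input at some point of the open subset. Appending a short pulse with that input, and padding with zero pulses, gives an element of $\Omega$ that distinguishes the circuits.

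We finish with the dimension count of Sontag [18, Lemma 2.1]. Fix two architectures. The pairs of initial states under consideration form an open set of dimension at most $2N$. For each pair, the trains that fail to distinguish it form a proper analytic subset of $\Omega$. The analytic set of pairs together with $q$ failing trains therefore has dimension at most
$$2N+q(\dim\Omega-1)<q\dim\Omega.$$
Its projection onto $\Omega^q$ has measure zero. There are only finitely many pairs of architectures, which completes the proof. ∎

## VI. WRITING

### A. Which circuits can be written

We now allow the kinetics to differ between devices.

**Definition 3.** A circuit has *independent columns* if, for every non-output neuron $j$, the kinetics in the column of $j$ are linearly independent functions on $[0,P_j^{\max}]$.

This holds for the kinetics $\sinh(b_eV)$ if the numbers $b_e>0$ in each column are distinct. It holds for (1) if the thresholds in the column of each $j$ are distinct and lie in $(0,P_j^{\max})$.

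**Theorem 2.** Let Assumptions 1–3 hold and let $\varphi_0$ be any initial state. Problem 2 is solvable for all $M_d$ and $\epsilon>0$ if and only if the circuit has independent columns. In that case, $\mathcal O=\mathbb R^N$.

The same condition would be necessary if each hidden column had its own voltage source with range $[-P_j^{\max},P_j^{\max}]$. The proof rests on the fact that freeness passes from one array to the next.

**Lemma 5.** Let $1\le\ell<L$ and let $(k,j)\in\mathcal E^\ell$ be free. Put $P^*=\sup_{\phi\in\mathcal O^\ell}P_k(\phi,U\mathbf 1)$. If the kinetics in the column of $k$ are linearly independent on $[0,P^*]$, then every memristor in this column is free.

*Proof.* Let $\lambda\perp\mathcal G^{\ell+1}$. Fix $\phi\in\mathcal O^\ell$ and vary only $\phi_{kj}$. The state remains in $\mathcal O^\ell$. In (3), neither $\mathcal S$ nor the terms of the other neurons change. Hence the functions
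$$a\mapsto\rho_k\big(\sigma(X(a)+wp_j(a))\big),\qquad w\in(W_{\min},W_{\max}),\tag{6}$$
span a finite-dimensional space. Here $X$ is the contribution of the other parents of $k$.

Suppose that $\rho_k$ is not analytic at some $\theta\in(0,P^*)$. Choose $\phi$ with $P_k(\phi,U\mathbf 1)>\theta$. For $w$ near $W(\phi_{kj})$, case 2 of Lemma 4 applies to $\rho_k\circ\sigma$ and gives a contradiction.

Thus $\rho_k$ is analytic on $(0,P^*)$. By Assumption 3, it agrees there with a function $\rho$ that is analytic on $\mathbb R$. For $0<a<U$, the arguments of $\rho_k$ in (6) lie in $(0,P^*)$. Case 1 of Lemma 4 therefore shows that $\rho\circ\sigma$ is a polynomial. This polynomial is bounded and vanishes at zero, so it is zero.

Consequently, $\rho_k=0$ on $[0,P^*]$, and $\lambda$ vanishes on the column of $k$. As this holds for every $\lambda\perp\mathcal G^{\ell+1}$, the unit vectors of this column lie in $\mathcal G^{\ell+1}$. ∎

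*Proof of Theorem 2.* Suppose that $\sum_e\lambda_es_e=0$ on $[0,P_j^{\max}]$ for some nonzero $\lambda$ supported on the column of $j$. The kinetics are odd and $|P_j|\le P_j^{\max}$, so $\lambda^\top\varphi$ is conserved. Since $W^{-1}$ is continuous, a target $W(\varphi_d)$ with $\lambda^\top\varphi_d\ne\lambda^\top\varphi_0$ cannot be approached.

Conversely, let the columns be independent. If $\lambda\perp\mathcal G^1$, then (3) gives $\sum_j\rho_j(u_j)=0$. Setting all inputs but one to zero gives $\lambda=0$. Hence $\mathcal O^1$ is the whole space.

Suppose that $\mathcal O^\ell$ is the whole space. Every neuron $k$ in layer $\ell$ then has a free incoming memristor, and $P^*=P_k^{\max}$. By Lemma 5, $\mathcal O^{\ell+1}$ is the whole space. Thus $\mathcal O=\mathbb R^N$, and Lemma 2 completes the proof. ∎

The writing signal depends on $\varphi_0$. The next theorem, proved in Appendix C, shows that every circuit that can be written can also be read.

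**Theorem 3.** Consider a given circuit that satisfies Assumptions 1–3 and has independent columns. Any two distinct initial states produce different outputs for some pulse train.

**Corollary 2.** In the setting of Theorem 3, suppose that $\varphi_0$ is known only to lie in a compact set. Then Problem 2 is solved by a non-invasive experiment with finitely many output samples, followed by a pulse train chosen from these samples.

*Proof.* By Theorem 2 and continuity, each state in the compact set has a neighborhood on which a single train solves Problem 2. By compactness, these neighborhoods can be taken to be balls of a common radius $r>0$.

The pairs of states at distance at least $r$ form a compact set. By Theorem 3, each such pair has a neighborhood on which one sample of one train distinguishes the two states. Finitely many trains therefore suffice. Apply each of them, followed by its reversal. Any state in the set that is consistent with the samples is at distance less than $r$ from $\varphi_0$, so its writing train works. ∎

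**Remark 3.** Writing can be very slow. Consider a column of $n$ devices with kinetics $\sinh(b_eV)$, where $0<b_e\le b$, and put $z=bP_j^{\max}$. Choose $\lambda$ with $\sum_e|\lambda_e|=1$ that cancels the first $n-1$ odd Taylor coefficients of $\sum_e\lambda_es_e$. Then
$$|\lambda^\top\dot\varphi|\le z^{2n-1}e^z/(2n-1)!.$$
For bounded $z$, moving each flux by $\operatorname{sign}(\lambda_e)$ thus takes a time that is superexponential in $n$.

### B. Writing in polynomial time

Threshold memristors avoid this slowdown.

**Assumption 4.** All kinetics have the form (1), and there are $\bar V\in(0,U]$ and $\gamma\in(0,1]$ such that:

1. $\sigma(|\pi(k)|W_{\min}\bar V)\ge\bar V$ for every hidden neuron $k$;
2. all thresholds lie in $[\gamma,\bar V-\gamma]$;
3. two thresholds differ by at least $\gamma$ if they belong to the same column or both belong to the first array.

Item 1 gives $p_j(U)\ge\bar V$ for every non-output neuron, whatever the weights. For given weights, each memristor $e=(k,j)$ therefore has a unique *address* $a_e\in(0,U)$, defined by $p_j(a_e)=\theta_e$.

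Selecting elements on a common line by their thresholds is familiar from the Preisach model of hysteresis [19]. Here, the addresses also depend on the weights that are being written. The rate $a\mapsto s_e(p_j(a))$ has a corner at $a_e$ and is smooth elsewhere on $[0,U]$. This suggests selecting $e$ by the mixed pulse
$$\mu_e(f)=f\big((a_e-\delta)\mathbf 1\big)-2f(a_e\mathbf 1)+f\big((a_e+\delta)\mathbf 1\big).\tag{7}$$

Let $\kappa\ge1$ be such that
$$p_j'(a)\le\kappa,\qquad|p_j''(a)|\le\kappa,\qquad p_j'(a)\ge1/\kappa\ \text{ whenever }p_j(a)\le\bar V,\tag{8}$$
for all non-output neurons, all $a\in[0,U]$, and all weights in $[W_{\min},W_{\max}]^N$. Put
$$\delta=\frac{\gamma\epsilon}{16\,W_{\max}\kappa^3N^2}.\tag{9}$$

> **Algorithm 2: Writing all arrays with one voltage source**
>
> 1. Choose weights $M$, with $0\le M_e-M_{d,e}\le\epsilon/2$, whose addresses are at least $\delta$ apart. Put $\varphi^*=W^{-1}(M)$.
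> 2. Form the mixed pulses (7) and the matrix with entries $A_{e'e}=\mu_e(F_{e'}(\varphi^*,\cdot))$. Set $\phi=\varphi_0$.
> 3. For $\ell=1,\dots,L$:
>    - Let $A^{[\ell]}$ be the principal submatrix of $A$ for the first $\ell$ arrays.
>    - Solve $A^{[\ell]}c=(0,\dots,0,\varphi^{*\ell}-\phi^\ell)$.
>    - Put $\nu_\ell=\sum_ec_e\mu_e$ and replace $\phi$ by $\Phi_{\nu_\ell}(\phi)$.
> 4. Put $T=\sum_\ell|\nu_\ell|$. Apply the $K$-fold realizations of $\nu_1,\dots,\nu_L$, where $K$ is the least positive integer with $K\ge4\beta BT(1+\Lambda T)^L/\epsilon$.

Only step 4 acts on the circuit.

**Theorem 4.** Let Assumptions 1, 2, and 4 hold, let $\varphi_0$ be known, and let $M_d\in[W_{\min}+\epsilon,W_{\max}-\epsilon]^N$. Suppose that $|W^{-1}(w)-\varphi_{0,e}|\le R$ for all $e$ and all $w\in[M_{d,e},M_{d,e}+\epsilon/2]$. Then Algorithm 2 is well defined and solves Problem 2 with an input of the form $a(t)\mathbf 1$, in time
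$$T\le4\,(7\kappa^2)^{L+1}\,\frac{W_{\max}RN^3}{\gamma\epsilon}.\tag{10}$$
For fixed $\sigma,W,U,\bar V$, and $L$, one can take $\kappa=O(N^{2L})$. Both $T$ and the number of pulses are then bounded by a polynomial in $N$, $R$, $1/\gamma$, and $1/\epsilon$.

The proof is in Appendix D.

The threshold model of [16] also has *hard bounds*. Each flux is confined to an interval $[0,R]$, and its rate is set to zero whenever it points out of this interval. Such a circuit can be reset, which removes the need to read it.

**Corollary 3.** Let Assumptions 1, 2, and 4 hold for devices with hard bounds, and let $M_d\in[W(0)+\epsilon,W(R)-\epsilon]^N$. There is one pulse train of the form $a(t)\mathbf 1$ that solves Problem 2 from every initial state, without measurements, in time at most
$$\frac R\gamma+128\,L\kappa^4\,\frac{W_{\max}RN^3}{\gamma\epsilon}.$$
Its number of pulses is polynomial in the sense of Theorem 4.

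The proof is in Appendix E.

## VII. APPLICATIONS

Both examples use the memductance $W(\varphi)=2+\arctan\varphi$ from [1].

### A. Application 1: reading

The academic example in [1] has twelve ideal memristors, and its hidden neurons have incoming weights $\frac12(1,7)$, $\frac12(5,5)$, and $\frac12(7,1)$. There are no twins. By Corollary 1, 25 output samples almost surely determine this circuit, up to equivalence, among all circuits with at most twelve memristors and no hidden twins.

Memory can also reveal weights that the ANN function hides. Let $\sigma(x)=x/\sqrt{1+x^2}$ and consider a chain of three synapses. The identity $\sigma(x)^{-2}=1+x^{-2}$ shows that the weights $(1,2,1)$ and $(2,\frac12,2)$ both give
$$h_M(u)=\frac{2u}{\sqrt{1+9u^2}}.$$
No evaluation of the ANN separates these networks. By Theorem 1, a pulse train separates their memristive implementations.

### B. Application 2: writing

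Let $\sigma=\tanh$. Consider a chain of two threshold memristors, with thresholds $0.2$ and $0.6$ and with first weight $2$. Every pulse that moves the second flux also moves the first. Nevertheless, the mixed pulse $\mu(f)=f(0.5)-3f(0.3)$ gives
$$F_\mu=(0.3-3\cdot0.1,\ \tanh1-0.6)\approx(0,\ 0.16),$$
because $\tanh0.6<0.6$. In the limit of fast alternation, only the second memristor moves.

For larger networks, item 1 of Assumption 4 holds with $\bar V=\frac12\le U$ whenever each hidden neuron has at least three parents. Suppose that the thresholds are independent and uniform in $[0.2,0.4]$, and let $\gamma\le0.1$. Item 2 then holds, and a union bound shows that item 3 holds with probability at least $1-5N^2\gamma$. Random variation between devices thus provides a separation of order $N^{-2}$, which suffices for polynomial-time writing once the thresholds are known.

## VIII. CONCLUSIONS

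We have studied memristive neural networks that are accessible only at their terminals. For identical ideal memristors without hidden twins, the terminal behavior determines the whole circuit up to relabeling, while only one shift per column can be written. For the general kinetics of Assumption 3, all weights can be written precisely when the columns are independent, and the weights can then be read as well. For threshold devices that satisfy Assumption 4, one voltage source writes a network of fixed depth in polynomial time.

The results assume exact device models and odd kinetics. The reading results establish uniqueness, but they do not provide an efficient reconstruction algorithm. Efficient reading in the presence of noise, and the optimal dependence of the writing time on the depth, remain open.

## IX. APPENDIX

### A. Proof of Lemma 2

Discard mixed pulses of duration zero. Let $\bar\varphi$ start at $\varphi_0$ and follow $\bar F=F_{\mu_i}/|\mu_i|$ for time $|\mu_i|$, for each $i$ in turn. Its speed is at most $B$. Let $u$ be the realized train and put
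$$r(t)=\int_0^t\big(F(\bar\varphi,u)-\bar F(\bar\varphi)\big)\,dt'.$$

Each cycle has a length $\tau\le T/K$. Its contribution to $r$ would vanish if $\bar\varphi$ were frozen at the start of the cycle. A complete cycle therefore contributes at most $\Lambda B\tau^2$, while an incomplete one contributes at most $2B\tau$. Hence
$$\|r(t)\|\le b:=2BT(1+\Lambda T)/K.$$

Let $E_\ell$ be the largest distance between $\varphi$ and $\bar\varphi$ in the first $\ell$ arrays during $[0,T]$, with $E_0=0$. The cascade structure gives $E_\ell\le\Lambda TE_{\ell-1}+b$. Thus $E_L\le b(1+\Lambda T)^{L-1}$. ∎

### B. Proof of Lemma 4

Suppose that the span is finite-dimensional. Then $f_w=\sum_{i=1}^rc_i(w)f_{w_i}$ for some fixed $w_1,\dots,w_r$ and some functions $c_i$.

In case 1, every Taylor coefficient of $f_w$ at $a=0$, viewed as a function of $w$, lies in the span of $c_1,\dots,c_r$. The coefficient of $a^d$ is a polynomial in $w$ of degree at most $d$, in which $w^d$ has the coefficient $\psi^{(d)}(0)Y'(0)^d/d!$. This is nonzero for infinitely many $d$. A finite-dimensional space cannot contain polynomials of unbounded degree, so we have a contradiction.

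In case 2, the map $X+wY$ is analytic with positive derivative. Hence $f_w$ fails to be analytic exactly at the preimages of the exceptional points of $\psi$. The functions $f_{w_i}$ have finitely many such points in total, so all $f_w$ are analytic outside one finite set. However, let $b$ be the exceptional point in the hypothesis. The equation $X(a)+wY(a)=b$ has a solution in $(0,U)$ for each $w\in\mathcal I$, and different $w$ give different solutions. This is a contradiction. ∎

### C. Proof of Theorem 3

We allow fluxes in $\overline{\mathbb R}=[-\infty,\infty]$. A device with infinite flux is a resistor of conductance $W_{\min}$ or $W_{\max}$. Write $\phi\sim\tilde\phi$ if two initial states give the same output for every pulse train.

For a fixed train, the output at each time depends continuously on the initial state in $\overline{\mathbb R}^N$. This follows by induction over the arrays and dominated convergence. Hence $\sim$ is a closed equivalence relation.

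Suppose that $\varphi_0\sim\tilde\varphi_0$ for two distinct finite states. Let $\ell$ be the first array in which they differ, and put $\Delta=\tilde\varphi_0^\ell-\varphi_0^\ell$.

*Step 1: The offset can be repeated.* Let $\mathcal C$ be the set of pairs $\phi\sim\tilde\phi$ that agree in the first $\ell-1$ arrays and satisfy $\tilde\phi^\ell=\phi^\ell+\Delta$. This set is compact. It is invariant when the same train is applied to both states, since $F^1,\dots,F^\ell$ depend only on the first $\ell-1$ arrays.

The projection of $\mathcal C$ onto the first factor is therefore closed and contains all states reachable from $\varphi_0$. By Theorem 2 and Lemma 2, this projection is all of $\overline{\mathbb R}^N$.

We can thus construct a sequence $\varphi_0=\phi_0\sim\phi_1\sim\cdots$ with $(\phi_i,\phi_{i+1})\in\mathcal C$, so that $\phi_i^\ell=\varphi_0^\ell+i\Delta$. Let $\phi_\infty$ be a limit point. Then $\phi_\infty\sim\varphi_0$. In the first $\ell$ arrays, $\phi_\infty$ agrees with $\varphi_0$, except that each device $e$ with $\Delta_e\ne0$ has become a resistor.

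*Step 2: A resistor cannot imitate a memristor.* Join two copies of the circuit at their inputs, with initial states $\varphi_0$ and $\phi_\infty$. Treat each resistor as a constant positive weight without a state. The proofs of Lemmas 2, 3, and 5 apply unchanged to this circuit.

On its orbit, the fluxes of the first copy take all values, by Theorem 2. In the first $\ell$ arrays, each remaining flux of the second copy equals its counterpart in the first copy. A memristor $e$ of the first copy with $\Delta_e\ne0$ has no such counterpart, so it is free.

Follow a path from $e$ to an output of the first copy. Each neuron $k$ on this path has $P^*=P_k^{\max}$. By repeated use of Lemma 5, the last memristor on the path is free. Changing its flux changes the output of the first copy at the input $U\mathbf 1$ and leaves the second copy unchanged.

However, $\varphi_0\sim\phi_\infty$ implies that the two copies compute the same function at every reachable state. By density, they do so on the whole orbit. This is a contradiction. ∎

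### D. Proof of Theorem 4

Since $\epsilon\le W_{\max}$ and $\gamma\le1$, (9) gives
$$\delta\le\gamma/\kappa,\qquad\delta\le1/(2N\kappa^2).\tag{11}$$
By (8) and Assumption 4, all addresses lie in $[\gamma/\kappa,U-\gamma/\kappa]$, for any weights. Hence the inputs in (7) are admissible. Two addresses in the same column, or in the first array, are at least $\gamma/\kappa\ge\delta$ apart.

*Step 1: Separating the addresses.* Start from $M_d$ and visit the hidden neurons one at a time, in order of their layers. At neuron $k$, multiply the incoming weights by $1+t$, for some $t\in[0,\epsilon/(2W_{\max})]$. This increases each of them by at most $\epsilon/2$. It changes no address in the first array or in a column visited earlier.

Put $J=\sum_{j\in\pi(k)}M_{d,kj}p_j$. An address in the column of $k$ satisfies $(1+t)J(a_e)=\sigma^{-1}(\theta_e)$. By (8), each parent satisfies $p_j'\le\kappa$ and
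$$p_j(a_e)\ge\min\{a_e/\kappa,\bar V\}\ge\gamma/\kappa^2.$$
Therefore
$$-\frac{da_e}{dt}=\frac{J(a_e)}{(1+t)J'(a_e)}\ge\frac{\gamma}{2\kappa^3}.$$

The values of $t$ for which $a_e$ is within $\delta$ of a given earlier address thus have measure at most $4\delta\kappa^3/\gamma$. There are at most $N^2$ pairs of addresses, so the excluded values have measure at most $\epsilon/(4W_{\max})$. An admissible $t$ remains. This constructs the weights $M$.

*Step 2: Inverting the matrices.* Let $e=(k,j)$. On $[a_e,a_e+\delta]$ we have $p_j\le\theta_e+\kappa\delta\le\bar V$, so
$$A_{ee}=p_j(a_e+\delta)-\theta_e\ge\delta/\kappa.$$
For $e'\ne e$, the rate of $e'$ has no corner in $(a_e-\delta,a_e+\delta)$. Hence $|A_{e'e}|\le\kappa\delta^2$.

By (11), the off-diagonal entries in each row have absolute sum at most $\delta/(2\kappa)$. Every $A^{[\ell]}$ is therefore strictly diagonally dominant, and
$$\|(A^{[\ell]})^{-1}\|\le2\kappa/\delta.\tag{12}$$

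*Step 3: The averaged motion.* Suppose that the first $\ell-1$ arrays agree with $\varphi^*$ at the start of stage $\ell$. The first $\ell$ blocks of $F_{\nu_\ell}$ depend only on these arrays and equal $A^{[\ell]}c$. Hence these arrays remain at rest, while array $\ell$ moves along a straight line to $\varphi^{*\ell}$. By induction, the averaged motion ends exactly at $\varphi^*$.

Let $R_\ell=\|\phi-\varphi^*\|$ at the start of stage $\ell$, so that $R_1\le R$. By (12), $\|c\|\le2\kappa R_\ell/\delta$. Thus
$$|\nu_\ell|\le4N\|c\|\le128\,\kappa^4\,\frac{W_{\max}R_\ell N^3}{\gamma\epsilon}.\tag{13}$$

Consider a memristor in a later array, at any moment of this stage. Its rate is nondecreasing and $\kappa$-Lipschitz in $a$, and has one corner. This corner lies in at most two of the intervals $(a_e-\delta,a_e+\delta)$. The second difference (7) has absolute value at most $\kappa\delta$ for these intervals, and at most $\kappa\delta^2$ for the others. The memristor therefore moves by at most
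$$\|c\|(2\kappa\delta+N\kappa\delta^2)\le6\kappa^2R_\ell.$$
Hence $R_{\ell+1}\le7\kappa^2R_\ell$ and $\sum_\ell R_\ell\le\frac76(7\kappa^2)^{L-1}R$. Summing (13) gives (10).

*Step 4: Realization.* By Lemma 2 and the choice of $K$, the final flux is within $\epsilon/(2\beta)$ of $\varphi^*$. The final weights are then within $\epsilon/2$ of $M$, and within $\epsilon$ of $M_d$. The train has at most $3NLK$ pulses.

*Step 5: The constants.* Each neuron has at most $N$ parents, and $\sigma,\sigma',\sigma''$ are bounded. Induction over the layers gives $p_j'=O(N^L)$, $|p_j''|=O(N^{2L})$, $\Lambda=O(N^L)$, and $B=O(1)$.

For the lower bound in (8), let $k$ be hidden, and let $\sigma_*>0$ be the minimum of $\sigma'$ on $[0,\sigma^{-1}(\bar V)]$. If $p_k(a)\le\bar V$, then item 1 of Assumption 4 implies that some parent $j$ has $p_j(a)\le\bar V$. Moreover, $p_k'(a)\ge\sigma_*W_{\min}p_j'(a)$. By induction, $p_k'(a)\ge(\sigma_*W_{\min})^\ell$ in layer $\ell$.

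Thus $\kappa=O(N^{2L})$ is admissible, and the polynomial bounds on $T$ and $K$ follow. ∎

### E. Proof of Corollary 3

Under the input $-U\mathbf 1$, every memristor has voltage at most $-\bar V$. Its flux decreases at a rate of at least $\gamma$ until it reaches $0$. After time $R/\gamma$, the state is therefore $0$.

Now use Algorithm 2, with the averaged flows also confined to $[0,R]^N$. In stage $\ell$, the earlier arrays rest and array $\ell$ follows a segment inside this cube. The averaged motion again ends at $\varphi^*$. Since $R_\ell\le R$ for every $\ell$, (13) gives the stated duration.

It remains to adapt Lemma 2. A confined flux has the form $z+\eta$, where $z$ is the initial flux plus the integral of the unconfined rate, and $\eta(0)=0$. The correction $\eta$ increases only while the flux is $0$, and decreases only while the flux is $R$.

Consider two such fluxes with $|z-\tilde z|\le\zeta$ at all times. Whenever $\eta-\tilde\eta>\zeta$, the first flux exceeds the second. The first is then not at $0$ and the second is not at $R$, so $\eta-\tilde\eta$ cannot increase. By symmetry, $|\eta-\tilde\eta|\le\zeta$, and the fluxes differ by at most $2\zeta$.

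The recursion in Appendix A thus becomes $E_\ell\le2(\Lambda TE_{\ell-1}+b)$. Multiplying $K$ by $2^L$ restores the required accuracy. ∎
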